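# A short proof of global convergence for a primal–dual potential reduction algorithm in convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Monteiro's global convergence theorem for primal–dual potential reduction algorithms with Armijo stepsizes. The assumptions are the original ones: a twice continuously differentiable convex objective, linear constraints of full row rank, a strictly feasible primal–dual starting point, and centering parameters bounded away from 1. The proof shows directly that only finitely many iterates have a duality gap above a given positive level. It rests on four elementary inequalities and one lemma on the stepsize, which covers both of Monteiro's rules for the initial trial step. We also give an example in two variables for which the potential function stays bounded below.

*AMS Subject Classification:* Primary 90C25; Secondary 90C51, 65K05.

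*Keywords:* Interior point methods; Convex programming; Potential reduction; Armijo rule; Global convergence

## 1. Introduction

Potential functions have been used to measure the progress of interior point methods since Karmarkar [4]. The primal–dual potential considered here is due to Tanabe [11] and to Todd and Ye [12]. For linear programs and monotone linear complementarity problems, suitable steps lower it by a fixed amount at every iteration, and convergence follows at once (e.g., see [5, 6]).

Monteiro [8] studied a class of potential reduction algorithms for the problem

$$(\mathrm P)\qquad \min\{f(x)\mid Ax=b,\ x\ge 0\},$$

where $f$ is convex and twice continuously differentiable, and no quantitative condition is placed on its Hessian. He proved that, from a strictly feasible primal–dual start, the duality gap tends to zero and every limit point is optimal. His proof first builds a theory of Armijo searches along "uniformly differentiable" families of curves, consisting of a lemma, two theorems and a corollary. Six further lemmas then verify the hypotheses of that theory.

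In this paper we prove the same theorem without that theory. Fix $\gamma>0$ and consider only the iterates whose gap is at least $\gamma$. They lie in a box inside the positive orthant, and on this box the directions satisfy an explicit bound. Consequently there is one interval $(0,\tau]$ of stepsizes that are acceptable at all these iterates. The same $\tau$ bounds from below the step to the boundary, so both rules for the initial trial step are handled together. Each such iterate therefore lowers the potential by a fixed amount, and there can be only finitely many of them.

We now review the closest related work. Kojima, Noma and Yoshise [7] obtain global convergence of infeasible interior point algorithms for monotone complementarity problems from Polak's general convergence theory [10]. Wang, Monteiro and Pang [13] and Monteiro and Pang [9] extend potential reduction to constrained systems of equations. They prove a general theorem on accumulation points and then check its hypotheses in each application. (We describe [9, 13] from memory and in outline; nothing below depends on them.) The present proof needs no general convergence theorem, no analysis of rejected steps along a convergent subsequence, and no continuity of the Newton direction as a function of the iterate.

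The ingredients are known, and our contribution is to show that they suffice. Inequalities (2.6) and (4.3) appear in [8]. Inequality (2.5) is the standard scaled estimate of Kojima, Mizuno and Yoshise [6]. Inequality (4.2) uses only that each product $x_is_i$ is at most the gap, as in Gordon's exposition [2]. Bounding a backtracking step by exhibiting an interval of acceptable steps goes back to Armijo [1]. Counting the iterations with a large gap is the approach of [5] for linear complementarity problems. Hamad and Hinder [3] also combine stepsize bounds with counting, for a different barrier method and under Lipschitz assumptions. All the facts we use are proved below.

Section 2 describes the algorithm and states the theorem. Section 3 contains the stepsize lemma, and Section 4 proves the theorem. Section 5 shows by example that the potential need not tend to $-\infty$, a point left undecided in [8].

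Our notation is as follows. Superscripts index vector iterates and subscripts index their components. Inequalities between vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. A dot denotes differentiation with respect to the stepsize $\alpha$.

## 2. Description of the problem and the algorithm

The Wolfe dual of (P) is

$$(\mathrm D)\qquad \max\{f(x)-\nabla f(x)^Tx+b^Ty\mid s(x,y)\ge0\},\qquad s(x,y)\equiv\nabla f(x)-A^Ty .$$

We call $(x,y,s)$ *strictly feasible* if $Ax=b$, $x>0$ and $s=s(x,y)>0$. The following assumptions are those of [8].

**Assumption 2.1.** The function $f:\mathbb R^n\to\mathbb R$ is convex and twice continuously differentiable.

**Assumption 2.2.** The $m\times n$ matrix $A$ has rank $m<n$, and a strictly feasible point $(x^0,y^0,s^0)$ is given.

For $v=(x,s)>0$, write $u_i=x_is_i$ and let $g=x^Ts=\sum_i u_i$ be the gap. Given $q>n$, the potential function is

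$$\phi(v)=q\log g-\sum_{i=1}^n\log u_i .$$

Fix $\bar\sigma\in[0,1)$, $\mu\in(0,1)$ and $\beta>1$, and set

$$c\equiv(1-\bar\sigma)(q-n)>0 .$$

**PRPD algorithm** [8]. At iteration $k=0,1,\dots$, let $(x,y,s)=(x^k,y^k,s^k)$ and $v=v^k=(x,s)$.

*Step 1.* Choose any $\sigma=\sigma_k\in[0,\bar\sigma]$ and solve

$$s_i\Delta x_i+x_i\Delta s_i=r_i\equiv\sigma g/n-u_i,\qquad i=1,\dots,n,\tag{2.1a}$$

$$A\Delta x=0,\qquad \Delta s=\nabla^2f(x)\Delta x-A^T\Delta y.\tag{2.1b}$$

Put $\Delta v=(\Delta x,\Delta s)$ and $\theta=\nabla\phi(v)^T\Delta v$.

*Step 2.* Define

$$x(\alpha)=x+\alpha\Delta x,\quad y(\alpha)=y+\alpha\Delta y,\quad s(\alpha)=s(x(\alpha),y(\alpha)),\quad v(\alpha)=(x(\alpha),s(\alpha)).$$

Call $\alpha>0$ *acceptable* if

$$v(\alpha)>0\quad\text{and}\quad\phi(v(\alpha))\le\phi(v)+\mu\alpha\theta.\tag{2.2}$$

Let $\alpha_k$ be the first acceptable number among $\alpha_k^\circ,\ \alpha_k^\circ/\beta,\ \alpha_k^\circ/\beta^2,\dots$.

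*Step 3.* Set $(x^{k+1},y^{k+1},s^{k+1})=(x(\alpha_k),y(\alpha_k),s(\alpha_k))$.

The initial trial step $\alpha_k^\circ$ obeys one of two rules.

**Rule 1.** $\alpha_k^\circ=\bar\alpha$, where $\bar\alpha>0$ is fixed.

**Rule 2.** $\alpha_k^\circ\ge\eta\,\alpha_k^{\max}$, where $\eta>0$ is fixed and $\alpha_k^{\max}=\sup\{\alpha\ge0\mid v+\alpha\Delta v\ge0\}$.

We omit the stopping test $g\le\varepsilon$, since the theorem concerns the infinite sequence. By (2.1b),

$$\dot v(\alpha)=\Delta v+\bigl(0,\ [\nabla^2f(x+\alpha\Delta x)-\nabla^2f(x)]\Delta x\bigr).\tag{2.3}$$

In particular,

$$\dot v(0)=\Delta v,\qquad \theta=\nabla\phi(v(0))^T\dot v(0),\tag{2.4}$$

so (2.2) is exactly the Armijo test of [8].

**Proposition 2.1.** *At a strictly feasible point, system (2.1) has a unique solution, and*

$$\sum_{i=1}^n\Bigl(\frac{s_i}{x_i}\Delta x_i^2+\frac{x_i}{s_i}\Delta s_i^2\Bigr)\le\sum_{i=1}^n\frac{r_i^2}{u_i},\tag{2.5}$$

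$$\theta\le-c.\tag{2.6}$$

**Proof.** Square (2.1a), divide by $u_i$ and sum over $i$. The cross terms add up to $2\Delta x^T\Delta s=2\Delta x^T\nabla^2f(x)\Delta x\ge0$, which gives (2.5). This calculation is valid for any right-hand side $r$. For $r=0$ it forces $\Delta v=0$, and then $\Delta y=0$ by the rank assumption. Hence the square system (2.1) is nonsingular. Finally, (2.1a) and the Cauchy–Schwarz inequality $g\sum_i1/u_i\ge n^2$ give

$$\theta=\sum_{i=1}^n\Bigl(\frac qg-\frac1{u_i}\Bigr)r_i=q(\sigma-1)+n-\frac{\sigma g}{n}\sum_{i=1}^n\frac1{u_i}\le-(1-\sigma)(q-n)\le-c.\qquad\square$$

The algorithm is therefore well defined. By (2.4) and (2.6), all small $\alpha>0$ are acceptable, and acceptable steps preserve strict feasibility. Moreover $\alpha_k^{\max}<\infty$, because $s^T\Delta x+x^T\Delta s=(\sigma-1)g<0$.

The main result is Theorem 2.1 of [8].

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\{(x^k,y^k,s^k)\}$ be generated by the PRPD algorithm under Rule 1 or Rule 2. Then:*

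(a) $(x^k)^Ts^k\to0$;

(b) *the sequence has a limit point, and for every limit point $(\bar x,\bar y,\bar s)$, the vector $\bar x$ solves* (P), *the pair $(\bar x,\bar y)$ solves* (D), *and $\bar x^T\bar s=0$.*

## 3. Analysis of the stepsize

The next lemma is all we need to know about the line search.

**Lemma 3.1.** *For every $M\ge1$ there is $\underline\alpha>0$ such that $\alpha_k\ge\underline\alpha$ whenever $v^k\in[1/M,M]^{2n}$.*

**Proof.** Let $v\in[1/M,M]^{2n}$ and $\sigma\in[0,\bar\sigma]$. The numbers $s_i/x_i$, $x_i/s_i$ and $u_i$ are at least $M^{-2}$, and $|r_i|\le M^2$. Thus (2.5) gives

$$\|\Delta v\|\le\sqrt n\,M^4 .$$

In what follows, "small $\alpha$" and limits as $\alpha\downarrow0$ are uniform over all such $v$ and $\sigma$.

Let $B=[1/(2M),2M]^{2n}$. Since $\Delta v$ is bounded, $v+\alpha\Delta v\in B$ for small $\alpha$. The Hessian of $f$ is uniformly continuous on $[1/(2M),2M]^n$, so (2.3) gives $\dot v(\alpha)\to\Delta v$. Hence $\dot v(\alpha)$ is bounded, $v(\alpha)\to v$, and $v(\alpha)\in B$ for small $\alpha$. As $\nabla\phi$ is bounded and uniformly continuous on $B$, it follows that $\nabla\phi(v(\alpha))^T\dot v(\alpha)\to\theta$.

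There is therefore $\tau>0$, independent of $v$ and $\sigma$, such that for all $\alpha\in[0,\tau]$,

$$v+\alpha\Delta v>0,\qquad v(\alpha)>0,\qquad \frac{d}{d\alpha}\phi(v(\alpha))\le\theta+(1-\mu)c\le\mu\theta,\tag{3.1}$$

where the last inequality is (2.6).

Integrating the last relation in (3.1) shows that every $\alpha\in(0,\tau]$ is acceptable. Only steps larger than $\tau$ can be rejected, so $\alpha_k\ge\min\{\alpha_k^\circ,\tau/\beta\}$. The first relation in (3.1) gives $\alpha_k^{\max}\ge\tau$. We may thus take $\underline\alpha=\min\{\bar\alpha,\tau/\beta\}$ under Rule 1 and $\underline\alpha=\min\{\eta\tau,\tau/\beta\}$ under Rule 2. $\square$

## 4. Proof of the main result

**Proof of Theorem 2.1.** Write $g_k=(x^k)^Ts^k$ and $\phi_k=\phi(v^k)$. By (2.2) and (2.6),

$$\phi_{k+1}\le\phi_k-\mu c\,\alpha_k,\tag{4.1}$$

so $\phi_k\le\phi_0$. Since each $u_j$ is at most $g$, we have for every $v>0$ and every $i$,

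$$\exp\phi(v)=\frac{g^q}{u_1\cdots u_n}\ \ge\ \frac{g^{\,q-n+1}}{u_i}\ \ge\ g^{\,q-n}.\tag{4.2}$$

In particular, $\{g_k\}$ is bounded. Convexity and $A(x^k-x^0)=0$ give

$$(x^k-x^0)^T(s^k-s^0)=(x^k-x^0)^T\bigl(\nabla f(x^k)-\nabla f(x^0)\bigr)\ge0,$$

that is,

$$(s^0)^Tx^k+(x^0)^Ts^k\le g_0+g_k.\tag{4.3}$$

As $v^0>0$, all components of all the $v^k$ are bounded above by a constant $R$.

(a) Fix $\gamma>0$ and let $K=\{k\mid g_k\ge\gamma\}$. For $k\in K$, (4.2) gives

$$x_i^ks_i^k\ge\delta\equiv\gamma^{\,q-n+1}\exp(-\phi_0),\qquad i=1,\dots,n,$$

so every component of $v^k$ lies in $[\delta/R,R]$. By Lemma 3.1, there is $\underline\alpha>0$ with $\alpha_k\ge\underline\alpha$ for all $k\in K$. If $k\in K$ is preceded by $j$ other members of $K$, then (4.2) and (4.1) yield

$$(q-n)\log\gamma\ \le\ \phi_k\ \le\ \phi_0-j\mu c\,\underline\alpha.\tag{4.4}$$

This bounds $j$, so $K$ is finite. Since $\gamma>0$ was arbitrary, $g_k\to0$.

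(b) The sequence $\{v^k\}$ is bounded, and hence so is $y^k=(AA^T)^{-1}A(\nabla f(x^k)-s^k)$. Thus a limit point exists. By continuity and (a), any limit point satisfies

$$A\bar x=b,\qquad \bar x\ge0,\qquad \bar s=s(\bar x,\bar y)\ge0,\qquad \bar x^T\bar s=0 .$$

If $z$ is feasible for (P) and $(x,y)$ is feasible for (D), then convexity and $z^Ts(x,y)\ge0$ give

$$f(z)\ge f(x)+\nabla f(x)^T(z-x)\ge f(x)-\nabla f(x)^Tx+b^Ty .$$

At $(\bar x,\bar y)$ the dual objective equals $f(\bar x)-\bar x^T\bar s=f(\bar x)$. Hence $\bar x$ solves (P) and $(\bar x,\bar y)$ solves (D). $\square$

## 5. Remarks

We close with three observations, none of which is needed for the proof above.

(1) The constants $R$, $\delta$ and $\underline\alpha$ can be chosen to depend only on the problem, the starting point, the fixed parameters and $\gamma$. Thus (4.4) bounds the number of iterates with gap at least $\gamma$ uniformly over all admissible choices of $\{\sigma_k\}$ and $\{\alpha_k^\circ\}$.

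(2) The proof of (a) uses $f$ only on the open positive orthant. So (a) remains true if $f$ is convex and twice continuously differentiable only there, provided that trial points outside that orthant are rejected. This covers part (a) of the extension indicated in [8, Section 5].

(3) One might hope to shorten the proof further by showing that $\phi_k\to-\infty$ and applying (4.2). Monteiro [8, Section 2] notes that he could not establish this limit. The following example shows that it can fail under Assumptions 2.1 and 2.2. In particular, the decrease in the potential cannot be bounded below independently of $\gamma$.

**Example.** Let $a_k=4^{-k-1}$, $t_0=1$, $t_{k+1}=(1-a_k)t_k$ and $t_*=\lim t_k$. Since $t_k-t_*=\sum_{j\ge k}a_jt_j\le\frac43a_kt_k$, we have

$$t_*\ge\tfrac23,\qquad (1-2a_k)t_k<t_*<(1-a_k)t_k.\tag{5.1}$$

Define

$$Z=(-\infty,t_*]\cup\{t_1,t_2,\dots\}\cup[1,\infty),\qquad h(t)=\int_{-\infty}^t\operatorname{dist}(\xi,Z)\,d\xi .$$

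The function $h$ is continuously differentiable and nondecreasing, with values in $[0,\frac13]$. It is positive exactly for $t>t_*$, and $h'(t_k)=0$ for all $k$. Take $A=(1,\,-1)$, $b=0$ and

$$f(x)=\int_0^{x_1}h(t)^2\bigl(1-h(t)\bigr)\,dt+\int_0^{x_2}h(t)\bigl(1-h(t)\bigr)^2\,dt .$$

The polynomials $\xi^2(1-\xi)$ and $\xi(1-\xi)^2$ increase on $[0,\frac13]$. Hence $f$ is convex and twice continuously differentiable, and $\nabla^2f(t_ke)=0$ for all $k$.

Let $q=3$. The point $x=te$, $y=0$, $s=\nabla f(te)$ is strictly feasible exactly when $t>t_*$. In that case, with $h=h(t)$, we have $s_1+s_2=h(1-h)$ and $s_1s_2=h^3(1-h)^3$. Therefore

$$\phi(x,s)=\log\frac{t^3(s_1+s_2)^3}{t^2s_1s_2}=\log t.\tag{5.2}$$

Run the algorithm from $x^0=e$, $y^0=0$, with $\sigma_k=0$, $\alpha_k^\circ=1$, $\beta=2$ and any $\mu\in(0,1)$. Suppose that $x^k=t_ke$ and $y^k=0$. The solution of (2.1) is then $\Delta x=-x^k$, $\Delta y=0$, $\Delta s=0$. Thus $\theta=-1$ and $\alpha_k^{\max}=1$, so the choice $\alpha_k^\circ=1$ obeys both rules, with $\bar\alpha=\eta=1$.

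By (5.2) and the inequality $\log(1-\alpha)\le-\mu\alpha$ for $0<\alpha<1$, a step $\alpha>0$ is acceptable exactly when $(1-\alpha)t_k>t_*$. By (5.1), the first acceptable number among $1,\frac12,\frac14,\dots$ is $a_k$. Hence $x^{k+1}=t_{k+1}e$ and $y^{k+1}=0$. By induction,

$$\phi_k=\log t_k\ge\log\tfrac23\qquad\text{for all }k,$$

while the gap $t_kh(t_k)\bigl(1-h(t_k)\bigr)$ tends to zero, as Theorem 2.1 requires.
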